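# Degree Bounds for Structured Coprime Factorizations of Generic Linear Systems via Fractional Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Oară, Warnick and Jadbabaie showed that a sparse left coprime factorization describes a linear time-invariant (LTI) system as a network. We determine, up to constant factors, how many states this takes for a generic system when the links among its $p$ outputs are prescribed and its inputs are available to every node. The answer is governed by the value $\gamma$ of a linear program, a variant of the fractional domination number of the graph. Suppose that the system has $\nu\ge1$ unstable poles and that some node has a path to all the others, which is necessary. Then the least McMillan degree of a structured stable coprime denominator lies between $(\gamma\nu-p)/2$ and $(2\gamma-1)\nu+4p$. Over the class of all graphs, neither of the constants $1/2$ and $2$ can be improved. When nodes may not share states, we obtain analogous bounds for generic systems, stable or not, with the Caro–Wei sum of the graph in place of $\gamma$.

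## I. Introduction

The topology of an LTI network is usually invisible in its transfer function matrix (TFM). Gonçalves and Warnick [1] introduced the Dynamical Structure Function (DSF) to retain it. Sabău, Oară, Warnick and Jadbabaie [2] connected DSFs to stable left coprime factorizations through *viable pairs* $(W,V)$, which use no more states than a minimal realization. This line of work continued with network realization functions [3], which are implemented row by row, and with system response-type realizations [4], for which all pairs of minimal order are parameterized. The special case of a block-diagonal denominator was studied by Sabău and Martins [5].

Less is known about the number of states that a topology costs. Yeung et al. [6] asked for the least order of a realization of a *fixed* DSF, a problem taken up by Yuan, Glover and Gonçalves [7]. Lessard, Kristalny and Rantzer [8] showed that a structured TFM need not have a structured, stabilizable and detectable realization. More recently, Du and Li [9] gave algebraic tests for a state-space pattern to realize almost all systems at minimal order. Minimal-degree rational interpolation without sparsity constraints was solved by Antoulas, Ball, Kang and Willems [10]. We are not aware of earlier bounds, matching up to constants, on the least degree among *all* coprime factorizations that fit a given graph.

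### A. An Introductory Example

Consider a continuous-time system with simple unstable poles $\mu_1,\dots,\mu_\nu$. Let mode $k$ appear in the output along the vector $c_k=(c_{1k},\dots,c_{pk})^T$, with $c_{1k}=1$.

In a "star" network, node 1 sends its output to all other nodes. Put $\chi(\lambda)=\prod_k(\lambda-\mu_k)$, and let $g_i$ be the polynomial of degree less than $\nu$ with $g_i(\mu_k)=c_{ik}(\mu_k+1)^\nu$. Then

$$
M(\lambda)=\begin{bmatrix}\chi(\lambda)/(\lambda+1)^{\nu}&O\\ -g(\lambda)/(\lambda+1)^{\nu}&I_{p-1}\end{bmatrix},\qquad g=(g_2,\dots,g_p)^T, \tag{1}
$$

is a stable coprime denominator with the pattern of the star. Its McMillan degree is $\nu$, the least possible even without constraints.

A "line" network $1\to2\to\cdots\to p$ has the same number of links. We shall see that on the line almost every system requires degree at least $p(\nu-2)/4$. So the number of links does not determine the cost.

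### B. Motivation and Scope of Work

The aim stated in [2] is to implement controllers over a pre-specified topology, such as a ring or a line. The viable pairs of a given system need not contain one with the desired pattern. The natural improvement is to allow additional states, and we ask how many are needed.

We fix the system and constrain the links among its outputs, that is, the pattern of $W$ or of the denominator. The pattern of $V$ is free. Our lower bounds remain valid if $V$ is constrained too, while our upper bounds use its freedom.

### C. Contribution

For generic systems and every directed graph, we prove a lower bound on the degree of every structured stable coprime factorization. Whenever such a factorization exists, we construct one that meets the bound up to a constant factor and an additive $O(p)$ term. We show that both constants are optimal over the class of all graphs. We then do the same for implementations in which each node keeps its own states.

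Several ingredients are borrowed. Selecting Markov parameters through row and column bases of the Hankel matrix goes back to Bosgra and van der Weiden [11]. Golovnev, Regev and Weinstein [12] used row and column bases to count sparse constant matrices of low rank. Fixing all channels but one generically, and assigning poles through the last, is the idea of Corfmat and Morse [13]. The sign argument in one of our examples is of the parity interlacing type [14]. The new steps are a weighted count over nested sets of rows, which produces a linear program, and a construction whose cost is given by the dual program.

### D. Outline of the Paper

Section II fixes the setting. Section III restates coprimeness as an interpolation problem. Section IV contains the main results, and Section V the conclusions. Appendix A gives three algebraic lemmas. The proofs of the main results are in Appendix B.

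## II. Structured Coprime Factorizations

Let $\mathbb S$ be the open left half-plane or the open unit disk. Put $\theta(\lambda)=\lambda-a$, with $a=-1$ in the first case and $a=0$ in the second. A real TFM is *stable* if it is proper and its poles lie in $\mathbb S$. The McMillan degree is denoted by $\delta(\cdot)$. For a proper TFM it equals the rank of the Hankel matrix, and also the degree of the least common denominator of all minors [15].

We are given a minimal realization

$$
L(\lambda)=C(\lambda I_n-A)^{-1}B
$$

with $p$ outputs, where $n\ge p\ge2$. The number of eigenvalues of $A$ outside $\mathbb S$ is denoted by $\nu$.

**Assumption II.1** *(Genericity).* The entries of $A$ and $C$ are algebraically independent over $\mathbb Q$.

This excludes a set of measure zero. We require nothing of $B$ beyond controllability.

A *stable left coprime factorization* (LCF) is a representation $L=M^{-1}N$ in which $M$ and $N$ are stable and $[M\ \ N]$ has full row rank at every point outside $\mathbb S$, including infinity.

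Let $\mathcal G$ be a directed graph on $\{1,\dots,p\}$. An edge $j\to i$ allows node $i$ to read the output of node $j$. Write

$$
S_i=\{i\}\cup\{j: j\to i\},\qquad r_i=|S_i|.
$$

A matrix is *supported on* $\mathcal G$ if its $(i,j)$ entry vanishes whenever $j\notin S_i$. A *root* is a node with a directed path to every other node.

**Definition II.2.** A *network pair* of $L$ on $\mathcal G$ consists of proper TFMs $W$ and $V$, with $W$ supported on $\mathcal G$, such that $L=(\lambda I-W)^{-1}V$. It is *admissible* if

$$
[M\ \ N]=\theta^{-1}[\lambda I-W\ \ \ V] \tag{2}
$$

is a stable LCF. Its *order* and its *node order* are, respectively,

$$
p+\delta([W\ \ V])\qquad\text{and}\qquad p+\sum_{i=1}^p\delta\big(e_i^T[W\ \ V]\big).
$$

Both numbers count the states used to implement $\lambda Y=WY+VU$. The order allows hidden states to be shared between nodes, as in [2]. The node order requires each row to be realized separately.

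**Remark II.3.** The viable pairs parameterized in [2, Theorem III.6] have order $n$, and the stable ones are admissible by [2, Lemma IV.4]. We use the word *viable* for that class. The DSF of a pair has the same off-diagonal pattern as $W$. Since (2) equals $[I\ \ O]+\theta^{-1}[aI-W\ \ V]$, we have

$$
\delta(M)\le p+\delta(W),\qquad \delta([M\ \ N])\le p+\delta([W\ \ V]). \tag{3}
$$

## III. Coprimeness Revisited

Under Assumption II.1, the eigenvalues $\mu_1,\dots,\mu_n$ of $A$ are simple and are observable from the first output. Indeed, each of these properties is the nonvanishing of a nonzero polynomial with rational coefficients. List the $\nu$ eigenvalues outside $\mathbb S$ first. Scale the eigenvectors $x_k$ so that $c_k=Cx_k$ has first entry 1.

**Lemma III.1.** The $np$ numbers $\mu_k$ and $c_{jk}$, for $1\le k\le n$ and $2\le j\le p$, are algebraically independent over $\mathbb Q$. In particular, $c_{jk}\ne0$ and $\theta(\mu_k)\neq0$.

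*Proof.* With $X=[x_1\ \cdots\ x_n]$ we have $A=X\operatorname{diag}(\mu_k)X^{-1}$ and $C=[c_1\ \cdots\ c_n]X^{-1}$. Hence the $n^2$ entries of $X$ and the $np$ listed numbers generate a field of transcendence degree at least $n^2+np$. They must therefore be independent. ∎

The next proposition is the standard description of a coprime denominator by its zeros and null directions. We include a proof for completeness.

**Proposition III.2.** Let $M$ be a stable $p\times p$ TFM. Then $(M,ML)$ is a stable LCF of $L$ if and only if

i) $M(\mu_k)c_k=0$ for $k=1,\dots,\nu$;

ii) $M(\infty)$ is invertible, and the only zeros of $\det M$ outside $\mathbb S$ are simple zeros at $\mu_1,\dots,\mu_\nu$.

In that case $\ker M(\mu_k)=\mathbb Cc_k$ for $k\le\nu$.

*Proof.* The residue of $L$ at $\mu_k$ is $c_kb_k$, where the row $b_k$ is nonzero by controllability. So $N=ML$ is stable exactly when i) holds.

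Assume i). At a point outside $\mathbb S$ that is not a pole of $L$, the matrix $[M\ \ N]=M[I\ \ L]$ has full row rank exactly when $M$ is invertible. At $\mu_k$, its column space is spanned by

$$
M'(\mu_k)c_k,\quad M(\mu_k)e_2,\quad\dots,\quad M(\mu_k)e_p.
$$

The determinant of these vectors is the derivative at $\mu_k$ of $\det M=\det[Mc_k\ \ Me_2\ \cdots\ Me_p]$. This proves both assertions. ∎

## IV. Main Results

### A. A Graph Invariant

**Definition IV.1.** Let $\gamma=\gamma(\mathcal G)$ be the value of the linear program

$$
\gamma=\min\Big\{\sum_{i=1}^p(\xi_i+\eta_i):\ \ \xi,\eta\ge0,\quad r_i\xi_i+\sum_{j\in S_i}\eta_j\ge1\ \text{ for all } i\Big\}. \tag{4}
$$

By duality,

$$
\gamma=\max\Big\{\sum_{i=1}^pw_i:\ \ 0\le w_i\le \frac1{r_i}\ \text{ for all } i,\quad \sum_{i:\,j\in S_i}w_i\le1\ \text{ for all } j\Big\}. \tag{5}
$$

Program (4) has a direct meaning. Each row of $M$ must satisfy $\nu$ interpolation conditions. A pole attached to row $i$ gives that row $r_i$ free coefficients. A pole attached to column $j$ gives one free coefficient to every row that reads output $j$. The program finds the cheapest mixture of the two.

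**Remark IV.2.** Imposing $\xi=0$ in (4) gives the fractional domination number $\gamma_f$. Imposing $\eta=0$ gives the Caro–Wei sum

$$
\kappa=\kappa(\mathcal G)=\sum_{i=1}^p\frac1{r_i}.
$$

Since $w_i=1/p$ is feasible in (5), we have $1\le\gamma\le\min\{\gamma_f,\kappa\}$. If all in-degrees and out-degrees are at most $\Delta$, then $w_i=1/(\Delta+1)$ gives $\gamma\ge p/(\Delta+1)$. These observations yield the following values.

| Topology | $\gamma$ | $\kappa$ |
|---|---|---|
| star | $1$ | $(p+1)/2$ |
| line, $p$ even | $p/2$ | $(p+1)/2$ |
| directed ring | $p/2$ | $p/2$ |
| all in- and out-degrees equal to $\Delta$ | $p/(\Delta+1)$ | $p/(\Delta+1)$ |

### B. Getting from the Topology to the McMillan Degree

**Theorem IV.3.** Let $L$ satisfy Assumption II.1, with $\nu\ge1$.

a) $L$ has a stable LCF with $M$ supported on $\mathcal G$ if and only if $\mathcal G$ has a root.

b) Every such factorization satisfies

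$$
\delta(M)\ge\frac{\gamma\nu-p}{2}.
$$

Every admissible pair on $\mathcal G$ has order at least $(\gamma\nu+p)/2$.

c) If $\mathcal G$ has a root, there is an admissible pair on $\mathcal G$ of order at most $n+2(\gamma-1)\nu+4p$ whose factorization (2) satisfies

$$
\delta(M)\le(2\gamma-1)\nu+4p.
$$

*Proof.* See Appendix B. ∎

The order of a pair is also at least $n\ge p$. So on a graph with a root, the least order of an admissible pair is $\Theta(n+\gamma\nu)$, with absolute constants. Part b) allows poles of any multiplicity and places no normalization on $M(\infty)$.

**Corollary IV.4.** Under the hypotheses of Theorem IV.3, a stable viable pair on $\mathcal G$ can exist only if $\gamma\nu\le2n-p$. If all poles of $L$ are unstable, there is none on a ring or a line with $p\ge4$.

*Proof.* A stable viable pair is admissible and has order $n$. Rings and lines have $\gamma\ge p/2$. ∎

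**Remark IV.5.** Instability and genericity both play a role. A stable system has the denominator $M=I$. A system assembled from small subsystems on $\mathcal G$ already has a description of small order on $\mathcal G$.

### C. Networks Without Shared States

When each node keeps its own states, a pole attached to a column must be paid for in every row that uses it. The stable modes of $L$ now have a cost as well.

**Theorem IV.6.** Let $L$ satisfy Assumption II.1, with any $\nu\ge0$. Every network pair on $\mathcal G$ has node order at least $\kappa n$. If $\mathcal G$ has a root, there is an admissible pair on $\mathcal G$ of node order at most $(2\kappa-1)n+4p$.

*Proof.* See Appendix B. ∎

**Remark IV.7.** For fixed dimensions, the numerical bounds in Theorems IV.3 and IV.6 hold for all $(C,A)$ outside a proper algebraic set. Each bound asserts or denies the existence of a realization of bounded order. By the Tarski–Seidenberg theorem, the set of $(C,A)$ where it fails for some $B$ is semialgebraic over $\mathbb Q$. Away from the zeros of its nonzero defining polynomials this set is open. It is therefore empty there, since pairs satisfying Assumption II.1 are dense.

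### D. Optimality of the Constants

For $\ell\ge2$ and $s\ge1$, let $\mathcal G_{\ell,s}$ consist of $\ell$ layers of $s$ nodes each. Node 1 lies in the first layer and feeds the other nodes of that layer. Every node of a layer feeds every node of the next layer. Thus $\mathcal G_{\ell,1}$ is a line.

**Theorem IV.8.** In each case below there is a nonempty open set of pairs $(C,A)$, all with $\nu=n$, whose members satisfying Assumption II.1 have the stated properties.

a) Let $\mathcal G$ be the line on $p$ nodes and let $n\ge p$. Every stable LCF with $M$ supported on $\mathcal G$ has $\delta(M)\ge(p-1)(\nu-1)$. Every admissible pair has node order at least $pn=(2\kappa-1)n$.

b) Let $\mathcal G=\mathcal G_{\ell,s}$ and $n=2sq$, where $q\ge\ell$ is an integer. Some stable LCF with $M$ supported on $\mathcal G$ has

$$
\delta(M)\le\frac{(\ell+1)\nu}2\le\frac{(\ell+1)(s+1)}{(\ell-1)s}\cdot\frac{\gamma\nu}2. \tag{6}
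$$

If $s=1$, some admissible pair has node order exactly $\kappa n$.

*Proof.* See Appendix B. ∎

**Remark IV.9.** On a line with $p$ even, $2\gamma-1=p-1$. So part a) attains the coefficient of $\nu$ in the bound on $\delta(M)$ of Theorem IV.3 c). Letting $\ell$ and $s$ grow in (6) shows that the constant $1/2$ in Theorem IV.3 b) cannot be increased. Both coefficients in Theorem IV.6 are attained on the line. Since $n$ can be arbitrarily large in each example, these conclusions persist if the additive terms are replaced by arbitrary functions of the graph.

## V. Conclusions

For a generic unstable system with unconstrained input links, the structured factorizations of [2] extend to every topology that has a root. The number of states required is of order $n+\gamma\nu$. On networks of bounded degree, each unstable pole therefore costs a number of states proportional to the size of the network. If states cannot be shared, every pole has such a cost.

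The constants are optimal over all graphs. We have not determined the best constants for each individual graph, nor matching upper bounds when the pattern of $V$ is also prescribed.

## Appendix A

The first lemma is a form of the Hankel parameterization of [11], arranged so that the first $i$ rows depend only on parameters taken from those rows.

**Lemma A.1.** Let $W=\sum_{t\ge0}W^{(t)}\lambda^{-t}$ be a proper $p\times p$ TFM of McMillan degree $d$. There are nonnegative integers $\alpha_i,\beta_j$ with $\sum_i\alpha_i=\sum_j\beta_j=d$ and the following property. For each $i$, the first $i$ rows of $W$ have entries in $\mathbb F_i(\lambda)$, where $\mathbb F_i$ is the field generated over $\mathbb Q$ by

$$
W^{(t)}_{hj},\qquad h\le i,\quad 1\le j\le p,\quad 0\le t\le\alpha_h+\beta_j. \tag{7}
$$

*Proof.* The Hankel matrix has rows $(i,u)$ and columns $(j,v)$, with $u,v\ge0$, and entries $W_{ij}^{(u+v+1)}$. Its rank is $d$. A linear relation among rows remains true when every index $u$ is increased by one.

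Let $\alpha_i$ be the least $u$ for which row $(i,u)$ lies in the span of the rows $(i,u')$ with $u'<u$ and all rows $(h,u')$ with $h<i$. By the shift property, the rows $(h,u)$ with $h\le i$ and $u<\alpha_h$ form a basis for the span of all rows with first index at most $i$. Hence $\sum_i\alpha_i=d$. Define $\beta_j$ in the same way for columns. The columns $(j,v)$ with $v<\beta_j$ then form a basis of the column space, and $\sum_j\beta_j=d$.

Row $(i,\alpha_i)$ is a unique combination of the basis rows with $h\le i$. A relation among rows holds as soon as it holds on the basis columns. So the coefficients of this combination are the unique solution of a linear system whose entries are among the numbers (7), and they lie in $\mathbb F_i$.

This relation says that there are polynomials $z_1,\dots,z_i$ over $\mathbb F_i$, with $\deg z_h\le\alpha_h$ and $z_i$ monic, such that

$$
\sum_{h\le i}z_h(\lambda)W_{hj}(\lambda)
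$$

has no negative powers of $\lambda$, for every $j$. This expression is thus a polynomial. Its coefficients involve only those of the $z_h$ and the numbers $W_{hj}^{(t)}$ with $t\le\alpha_h$, so they lie in $\mathbb F_i$. Solving for $W_{ij}$ and using induction on $i$ finishes the proof. ∎

**Lemma A.2.** Let $\Phi$ be a rational $p\times p$ matrix with $\det\Phi\not\equiv0$. Suppose that for each $k\le\nu$ it has no pole at $\mu_k$ and $\ker\Phi(\mu_k)=\mathbb Cc_k$. If its first $i$ rows have entries in $\mathbb F(\lambda)$ for a subfield $\mathbb F\subset\mathbb C$, then $\operatorname{trdeg}_{\mathbb Q}\mathbb F\ge i\nu$.

*Proof.* Let $R$ consist of the first $i$ rows, and let $\rho=\operatorname{rank}R(\mu_k)$. The vector $c_k$ lies in

$$
\{c:\ R(\mu_k)c=0,\ \ e_1^Tc=1\},
$$

an affine space of dimension $p-\rho-1$ defined over $\mathbb F(\mu_k)$.

If $\mu_k$ is transcendental over $\mathbb F$, then $\rho=i$, because $R$ has a nonzero $i\times i$ minor in $\mathbb F(\lambda)$. If $\mu_k$ is algebraic over $\mathbb F$, we still have $\rho\ge i-1$, because $\Phi(\mu_k)$ has rank $p-1$. In both cases

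$$
\operatorname{trdeg}_{\mathbb F}\mathbb F(\mu_k,c_k)\le p-i.
$$

Adjoining these data for all $k\le\nu$ and using Lemma III.1 gives $p\nu\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+(p-i)\nu$. ∎

**Lemma A.3.** Let $m_1,\dots,m_p$ and $\beta_1,\dots,\beta_p$ be nonnegative integers, and let $t\le n$. Put $\hat c_k=\operatorname{diag}\big(\theta(\mu_k)^{-\beta_j}\big)c_k$. On complex polynomial rows $f$ with $\deg f_j<m_j$, the linear map

$$
f\longmapsto\big(f(\mu_1)\hat c_1,\dots,f(\mu_t)\hat c_t\big)
$$

has rank $\min\{t,\sum_jm_j\}$. Here $m_j=0$ means $f_j=0$.

*Proof.* After discarding points or lowering the $m_j$, assume $t=\sum_jm_j$. Regard the determinant of the map as a rational function over $\mathbb Q$ of indeterminates $\mu_k,c_k$. Set $c_k=e_j$ for exactly $m_j$ indices $k$, for each $j$. The matrix becomes block diagonal with scaled Vandermonde blocks, so the determinant is not identically zero.

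The determinant is homogeneous in each $c_k$. It therefore remains a nonzero function after the first entry of each $c_k$ is set to 1. By Lemma III.1 it does not vanish at the actual data. ∎

## Appendix B

Both upper bounds rest on the following construction.

**Proposition B.1.** Let $\mathcal G$ have a root, and let $t\in\{\nu,n\}$ be positive. Let $\alpha_i,\beta_i$ be nonnegative integers with

$$
\sum_{j\in S_i}(\alpha_i+\beta_j)\ge t\qquad\text{for all } i, \tag{8}
$$

and put $\sigma=\sum_i(\alpha_i+\beta_i)$. There are integers $\alpha_i'\ge\alpha_i$ with $\sum_i(\alpha_i'+\beta_i)=2\sigma+p-t$, and a real polynomial matrix $F$ supported on $\mathcal G$, such that

$$
\Phi=\operatorname{diag}(\theta^{-\alpha_i'})\,F\,\operatorname{diag}(\theta^{-\beta_j}) \tag{9}
$$

has the form $\lambda I-W$ with $W$ proper, and

$$
\Phi(\mu_k)c_k=0\quad(k\le t),\qquad \det\Phi=\theta^{\,p-t}\prod_{k\le t}(\lambda-\mu_k). \tag{10}
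$$

*Proof.* Put $\chi=\prod_{k\le t}(\lambda-\mu_k)$ and take $\hat c_k$ as in Lemma A.3. In part I) we describe the rows that satisfy the interpolation conditions. In part II) we find two choices of rows whose determinants share only the forced zeros. In part III) we combine them.

**I) The available rows.** Let $\mathcal A_i$ be the complex affine space of rows

$$
F_i=\lambda^{\alpha_i+\beta_i+1}e_i^T+f,\qquad \deg f_j\le\alpha_i+\beta_j\ \ (j\in S_i),\qquad f_j=0\ \ (j\notin S_i),
$$

that satisfy $F_i(\mu_k)\hat c_k=0$ for all $k\le t$.

For any $\mu\in\mathbb C$ we may write $f=f_0+(\lambda-\mu)g$, with $f_0$ constant and $\deg g_j<\alpha_i+\beta_j$. The choice of $f_0$ fixes $F_i(\mu)$. By (8) and Lemma A.3, the choice of $g$ makes the $t$ numbers $g(\mu_k)\hat c_k$ arbitrary. Two facts follow.

- **I a)** If $\chi(\mu)\ne0$, then $F_i(\mu)$ ranges over all rows supported on $S_i$ as $F_i$ ranges over $\mathcal A_i$.
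- **I b)** For any one $k\le t$, the value $F_i(\mu_k)$ can be any row supported on $S_i$ that annihilates $\hat c_k$. The number $F_i'(\mu_k)\hat c_k$ can be prescribed at the same time.

In particular $\mathcal A_i$ is nonempty. The data are closed under complex conjugation, so $\mathcal A_i$ is too, and its real points are Zariski dense in it.

**II) Two coprime determinants.** Fix a root and a spanning tree directed away from it. Let $\pi(i)$ be the parent of node $i$.

Let $K$ be a strongly connected component of $\mathcal G$. Choose a node $o\in K$, taking the root if $K$ contains it. Put $\chi_K=\chi$ for the component of the root, and $\chi_K=1$ otherwise.

For any rows $F_i\in\mathcal A_i$, $i\in K$, the principal submatrix $F_K$ has a monic determinant of degree $\sum_{i\in K}(\alpha_i+\beta_i+1)$. This determinant is divisible by $\chi_K$. Indeed, no edge enters the component of the root, so there $F_K(\mu_k)$ annihilates the nonzero restriction of $\hat c_k$ to $K$.

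Let $\mathcal X$ be the affine space of choices of one row in $\mathcal A_i$ for each $i\in K\setminus\{o\}$, and of two rows $F_o^{(1)},F_o^{(2)}\in\mathcal A_o$. Each point of $\mathcal X$ gives two monic polynomials

$$
D_1=\det F_K^{(1)}/\chi_K,\qquad D_2=\det F_K^{(2)}/\chi_K
$$

of degree $\tau_K=\sum_{i\in K}(\alpha_i+\beta_i+1)-\deg\chi_K$. We claim that they are coprime at some real point of $\mathcal X$. Let $Z_\mu\subset\mathcal X$ be the set where $D_1(\mu)=D_2(\mu)=0$.

**II a)** *If $\chi(\mu)\ne0$, then $Z_\mu$ has codimension at least two.*

The determinant of a matrix of independent variables supported on a strongly connected graph, diagonal included, is irreducible. We recall the proof of this classical fact, due to Frobenius. Every variable occurs, since every edge lies on a cycle. The determinant is homogeneous of degree one in each row and each column. So in any factorization, all variables of a row belong to one factor, and likewise for a column. The variable $(i,j)$ thus ties $(i,i)$ to $(j,j)$, and connectedness puts all variables in one factor.

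By I a), evaluation at $\mu$ is an affine surjection from $\mathcal X$ onto the pairs of such matrices that agree outside row $o$. The two determinants are irreducible and involve different variables in row $o$. Their common zero set therefore has codimension two.

**II b)** *For $k\le t$, the set $Z_{\mu_k}$ has codimension at least one.*

By I b), for each $i\in K$ other than the root we may prescribe

$$
F_i(\mu_k)=e_i^T-\frac{\hat c_{ik}}{\hat c_{\pi(i)k}}\,e_{\pi(i)}^T .
$$

If $K$ does not contain the root, then $F_K(\mu_k)$ is triangular with unit diagonal when the nodes are ordered by depth in the tree. Hence $D_1(\mu_k)\ne0$.

If $K$ contains the root, these $|K|-1$ rows form a basis of the annihilator of $\hat c_k$ restricted to $K$. Prescribe $F_o(\mu_k)=0$ and $F_o'(\mu_k)\hat c_k=1$. The derivative of $\det F_K$ at $\mu_k$ is then the determinant formed by that basis and $F_o'(\mu_k)$, which is nonzero. Again $D_1(\mu_k)\ne0$.

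By II a) and II b), the algebraic set $\{(\mu,x):x\in Z_\mu\}$ has dimension at most $\dim\mathcal X-1$. Its projection lies in a proper algebraic subset of $\mathcal X$. A real point outside that subset proves the claim.

**III) Assigning the remaining zeros.** Fix such a point. Since $D_1$ and $D_2$ are coprime and monic of degree $\tau_K$, there are real polynomials $h_1,h_2$ with

$$
h_1D_1+h_2D_2=\theta^{2\tau_K},\qquad \deg h_2<\tau_K,\qquad h_1\text{ monic of degree }\tau_K.
$$

Take $h_1F_o^{(1)}+h_2F_o^{(2)}$ as row $o$. Set $\alpha_o'=\alpha_o+\tau_K$, and $\alpha_i'=\alpha_i$ for the other nodes of $K$.

The new row is supported on $S_o$ and satisfies the interpolation conditions. Its diagonal entry is monic of degree $\alpha_o'+\beta_o+1$, and its other entries have degree at most $\alpha_o'+\beta_j$. By linearity in row $o$, we now have $\det F_K=\chi_K\theta^{2\tau_K}$.

Do this for every component. The degree bounds show that (9) equals $\lambda I-W$ with $W$ proper. We have $\sum_K\tau_K=\sigma+p-t$, which gives the stated value of $\sum_i(\alpha_i'+\beta_i)$. Finally, $F$ is block triangular with respect to the components. So $\det F=\chi\,\theta^{2(\sigma+p-t)}$, and (10) follows. ∎

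### Proof of Theorem IV.3

**a)** Sufficiency follows from c). If $\mathcal G$ has no root, it has two strongly connected components that no edge enters. For each of them, the corresponding rows of $M(\mu_1)$ are supported on that component and annihilate the nonzero restriction of $c_1$. Each of these two disjoint sets of rows is therefore dependent. Hence $\operatorname{rank}M(\mu_1)\le p-2$, contrary to Proposition III.2.

**b)** We treat the two assertions together. For a factorization, put $\Phi=W=M$. For an admissible pair, put $\Phi=\lambda I-W$. In both cases $W$ is proper and supported on $\mathcal G$. By Proposition III.2, $\Phi$ satisfies the hypotheses of Lemma A.2. Let $d=\delta(W)$.

Let $w$ be optimal in (5). Relabel the nodes so that $w_1\ge\dots\ge w_p$, which preserves Assumption II.1. Apply Lemma A.1 in this order. The generators (7) with $j\notin S_h$ are zero, so Lemma A.2 gives

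$$
i\nu\le\operatorname{trdeg}_{\mathbb Q}\mathbb F_i\le\sum_{h\le i}\ \sum_{j\in S_h}(\alpha_h+\beta_j+1),\qquad i=1,\dots,p.
$$

Multiply the $i$-th inequality by $w_i-w_{i+1}\ge0$, where $w_{p+1}=0$, and add. Using the constraints in (5), we obtain

$$
\gamma\nu\le\sum_iw_ir_i(\alpha_i+1)+\sum_j\beta_j\sum_{i:\,j\in S_i}w_i\le(d+p)+d.
$$

Thus $d\ge(\gamma\nu-p)/2$. The order of a pair is at least $p+d$.

**c)** Program (4) has $p$ constraints besides nonnegativity, so it has an optimal solution with at most $p$ nonzero coordinates. Put $\alpha_i=\lceil\nu\xi_i\rceil$ and $\beta_j=\lceil\nu\eta_j\rceil$. Then (8) holds with $t=\nu$, and $\sigma\le\gamma\nu+p$.

Take $\Phi=\lambda I-W$ from Proposition B.1 and set $V=\Phi L$, which is proper. By (10) and Proposition III.2, applied to $M=\Phi/\theta$, the pair is admissible.

The only possible pole of $W$ is $a$. There $W$ and $-\Phi$ have the same polar part, and hence the same local degree. By (9), every minor of $\Phi$ has a pole of order at most $\sum_i(\alpha_i'+\beta_i)$ at $a$. Therefore

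$$
\delta(W)\le2\sigma+p-\nu\le(2\gamma-1)\nu+3p,
$$

and (3) gives the bound on $\delta(M)$.

Finally, with $x=(\lambda I-A)^{-1}Bu$ we have

$$
Wv+Vu=CAx+CBu+W(v-Cx).
$$

This realizes $[W\ \ V]$ with $n+\delta(W)$ states. Since $[W\ \ V]$ is stable, the $\nu$ unstable modes are absent from a minimal realization. The order of the pair is thus at most

$$
p+n-\nu+\delta(W)\le n+2(\gamma-1)\nu+4p.\qquad∎
$$

### Proof of Theorem IV.6

Let $d_i=\delta(e_i^T[W\ \ V])$. The monic least common denominator $z_i$ of this row has degree $d_i$. The row $f=z_ie_i^T(\lambda I-W)$ is polynomial, nonzero and supported on $S_i$. Its diagonal entry has degree $d_i+1$ and its other entries have degree at most $d_i$. Rows obeying these degree bounds form a space of dimension $r_i(d_i+1)+1$.

Since $fL=z_ie_i^TV$ is polynomial, taking residues gives $f(\mu_k)c_k=0$ for all $k\le n$. By Lemma A.3 with $\beta=0$, a nonzero such row can exist only if $r_i(d_i+1)+1>n$. Hence $d_i+1\ge n/r_i$, and summing over $i$ gives the lower bound.

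For the upper bound, apply Proposition B.1 with $t=n$, $\alpha_i=\lceil n/r_i\rceil$ and $\beta=0$, so that $\sigma\le\kappa n+p$. The pair $(W,\Phi L)$ is admissible by (10) and Proposition III.2. All residues of $FL$ vanish, so $FL$ is polynomial. Row $i$ of $[W\ \ V]$ therefore has the common denominator $\theta^{\alpha_i'}$. The node order is at most

$$
p+\sum_i\alpha_i'=2\sigma+2p-n\le(2\kappa-1)n+4p.\qquad∎
$$

### Proof of Theorem IV.8

In both parts we fix real numbers $1<\mu_1<\dots<\mu_n$ and vectors $c_k$, and take a small neighborhood of

$$
A=\operatorname{diag}(\mu_k),\qquad C=[c_1\ \cdots\ c_n].
$$

In this neighborhood the eigenvalues remain real, simple and unstable, and the eigenvectors can be chosen continuously. The scaling of $c_k$ does not affect the interpolation conditions.

**a)** Take $c_{ik}=(-1)^{ik}$. Throughout a small neighborhood, $c_{ik}/c_{i-1,k}$ has sign $(-1)^k$.

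Let $M$ be a stable coprime denominator supported on the line, so that it is lower bidiagonal. By Proposition III.2, $M_{11}$ vanishes at every $\mu_k$. This accounts for all zeros of $\det M=\prod_iM_{ii}$ outside $\mathbb S$. So for $i\ge2$, the entry $M_{ii}$ is nonzero and of constant sign on $[\mu_1,\mu_n]$. The identity

$$
M_{i,i-1}(\mu_k)=-M_{ii}(\mu_k)\,c_{ik}/c_{i-1,k}
$$

then shows that $M_{i,i-1}$ changes sign at least $n-1$ times on that interval.

The minor of $M$ in rows $2,\dots,p$ and columns $1,\dots,p-1$ equals $\prod_{i\ge2}M_{i,i-1}$. No factor has a pole in $[\mu_1,\mu_n]$. The minor is thus a nonzero proper function with at least $(p-1)(n-1)$ zeros, counted with multiplicity. Its degree is at most $\delta(M)$, which proves the first assertion.

For an admissible pair, the same argument shows that each proper function $W_{i,i-1}=-\theta M_{i,i-1}$ has degree at least $n-1$. So does $W_{11}$, because $\lambda-W_{11}$ has $n$ zeros. The node order is at least $p+p(n-1)=pn$.

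**b)** Write $c_k=(c_k^1,\dots,c_k^\ell)$ by layers. Let $c_k^1$ run through the $s$ unit vectors, each taken $2q$ times, and put $c_k^{h+1}=\theta(\mu_k)^{-q}c_k^h$.

For $h=1,\dots,\ell-1$, consider the equations

$$
R_h(\mu_k)\,c_k^{h+1}=T_h(\mu_k)\,c_k^h,\qquad k=1,\dots,n, \tag{11}
$$

in $s\times s$ polynomial matrices with $\deg(R_h-\lambda^qI)<q$ and $\deg T_h<q$. For each row this is a square real linear system of size $2sq$.

At the chosen data, $R_h=\theta^qI$ and $T_h=I$ is a solution, and it is the only one. Indeed, the homogeneous system splits into scalar problems in which $u-\theta^qv$ vanishes at $2q$ points, with $\deg u,\deg v<q$. This forces $u=\theta^qv$, and so $u=v=0$. Consequently, for all nearby data, (11) has a solution for which all zeros of $\det R_h$ lie in $\mathbb S$.

Take a pair $(C,A)$ in this neighborhood that satisfies Assumption II.1. Define a block lower bidiagonal matrix $M$ as follows.

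- Its first diagonal block is the star denominator (1) for the first layer, with $\theta$ in place of $\lambda+1$.
- Its other diagonal blocks are $I_s$.
- Its subdiagonal blocks are $-R_h^{-1}T_h$.

Then $M$ is stable and supported on $\mathcal G_{\ell,s}$. It satisfies $M(\mu_k)c_k=0$ and $\det M=\theta^{-\nu}\prod_k(\lambda-\mu_k)$. By Proposition III.2 it is a stable coprime denominator. Subadditivity of the McMillan degree gives

$$
\delta(M)\le\nu+(\ell-1)sq=\frac{(\ell+1)\nu}2.
$$

The weights $w_i=0$ on the first layer and $w_i=1/(s+1)$ elsewhere are feasible in (5). Hence $\gamma\ge(\ell-1)s/(s+1)$, and (6) follows.

For $s=1$, let $\Phi$ be lower bidiagonal with

$$
\Phi_{11}=\theta^{1-n}\prod_k(\lambda-\mu_k),\qquad [\Phi_{h+1,h}\ \ \ \Phi_{h+1,h+1}]=\theta^{1-q}\,[-T_h\ \ \ R_h].
$$

By Proposition III.2, the pair $W=\lambda I-\Phi$, $V=\Phi L$ is admissible. All poles of $L$ cancel in $V$. So the first row of $[W\ \ V]$ has degree at most $n-1$, and the other rows have degree at most $q-1$. The node order is at most $n+(p-1)q=\kappa n$, and Theorem IV.6 gives equality. ∎
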